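# How much can HierRank lose? Sharp bounds for ranking under a class hierarchy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In hierarchical multi-label classification, the HierRank algorithm turns class-wise probabilities into a single ranking that respects the class hierarchy. It maximizes an empirical version of the area under the hit curve. We ask how much worse it can make the true ranking. Suppose that the inputs are calibrated and that sorting them gives ranking error (one minus the pooled AUC) $L\le 1/4$. We prove that the worst-case error of HierRank, over all hierarchies and all dependence between classes, is exactly $\frac32\sqrt L$. An AUC of $8/9$ can thus be reduced to chance. The constant $3/2$ remains sharp as $L\to0$ in the conditionally independent tree model for which the algorithm was proposed. We also find the order of the worst case at every fixed prevalence. The square root comes from the scale on which HierRank averages. The same algorithm has error at most $eL$ when applied to log-odds, and at most $2L$ when applied to ranks. The last bound holds on every dataset without calibration, and no choice of scale improves its constant.

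## 1. Introduction

In hierarchical multi-label classification (HMC), an object may belong to several classes, and membership in a class implies membership in all of its ancestors. Two-stage methods first score each class separately. They then combine the scores into decisions that are consistent with the hierarchy.

Jiang et al. (2014) made scores comparable across classes by converting them to local precision rates (LPRs), the probabilities of membership given each class's own score. Ho et al. (2018) ranked LPRs under a tree constraint. Ye et al. (2022) introduced the multidimensional LPR (mLPR), which conditions on all scores. They showed that sorting the true mLPRs respects the hierarchy and maximizes CATCH, the conditional expected area under the hit curve. For inputs that may violate the hierarchy, such as LPRs, their algorithm HierRank finds the consistent ranking with the largest plug-in value of CATCH. In their disease diagnosis study, HierRank applied to LPRs was the best of their variants. It also improved on NaiveSort, which simply sorts its input.

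The optimality of HierRank concerns the plug-in objective, however, and does not tell us what happens to the true one. It is tempting to assume that imposing a constraint satisfied by the true labels cannot do much harm. Results for other losses encourage this view. Projection onto logical constraints never increases the Brier score (de Finetti's theorem; see Predd et al., 2009), and isotonic correction never increases the uniform error of an estimator of a monotone function (Westling et al., 2020).

These results do not settle the matter for rankings. Bounds that convert squared error into ranking error (Agarwal, 2014) compare with the Bayes ranking and deteriorate when positives are rare. Berta et al. (2024) showed that isotonic calibration preserves the convex hull of the ROC curve, but that operation regresses labels on scores and never reverses the order of two scores. In forecast aggregation, Ranjan and Gneiting (2010) showed that averaging destroys calibration, and Guo et al. (2026) studied worst-case decisions based on several calibrated forecasts. To our knowledge, the AUC after a hierarchical correction has not been bounded in terms of the AUC before it.

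In this article we give such bounds. Write $L$ for one minus the pooled AUC of calibrated inputs. Our contributions are the following. (i) For $L\le1/4$, the worst-case error of HierRank is exactly $\frac32\sqrt L$. In the model of Ye et al. it is $\frac32\sqrt L-O(L)$. (ii) At prevalence $q\le1/2$, the worst case has order $\min\{L^{1/2},L^{3/4}q^{-1/4}\}$. (iii) Applied to log-odds, HierRank has error at most $eL$. (iv) Applied to ranks, it has error at most $2L$, which is optimal among all scales.

Two earlier ideas enter the last two results. The proof of (iii) uses the hinge relaxation behind the buffered AUC of Norton and Uryasev (2019). The combinatorial step in (iv) is a real-valued form of the theorem of Balcan et al. (2008), by which ordering a tournament by degree at most doubles its bipartite ranking error. We give a short proof of the form we need.

Section 2 fixes the notation, and Section 3 describes HierRank as a pooling procedure. Section 4 states the main theorems and proves the upper bounds. Section 5 constructs the extremal examples, and Section 6 concludes.

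## 2. Notation and Model

The $K$ classes are the nodes of a directed acyclic graph (DAG) $\mathcal G$. A set of nodes is **closed** if it contains all ancestors of its members. A random object has labels $Y\in\{0,1\}^K$ such that $\{k:Y_k=1\}$ is closed. It also has values $V\in[0,1]^K$, which are **calibrated** if

$$\mathbb P(Y_k=1\mid V_k)=V_k,\qquad k=1,\dots,K.$$

Any conditional probability of $Y_k=1$ is calibrated. This covers the LPR, which Ye et al. call the independence approximation, and the population version of their neighborhood approximation. Unless stated otherwise, the dependence between classes is arbitrary.

We say that a calibrated pair $(Y,V)$ follows the **tree model** if

1. $\mathcal G$ is a forest and $Y_k=\zeta_kY_{pa(k)}$, where $pa(k)$ is the parent of $k$, the $\zeta_k$ are independent Bernoulli variables, and $Y_k=\zeta_k$ at a root;
2. given $Y$, the $V_k$ are independent, and the law of $V_k$ depends only on $Y_k$.

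This is the model of Ye et al., with $V_k$ the exact LPR of class $k$.

Let $J$ be an independent uniform class, and assume that the **prevalence** $q=\mathbb P(Y_J=1)$ lies in $(0,1)$. For a random vector $T\in\mathbb R^K$ attached to the object, let $T^0$ and $T^1$ be *independent* variables with the laws of $T_J$ given $Y_J=0$ and given $Y_J=1$. Define

$$\operatorname{err}^-(T)=\mathbb P(T^0>T^1),\qquad \operatorname{err}^+(T)=\mathbb P(T^0\ge T^1),$$

and let $\operatorname{err}(T)$ be their average. Then $1-\operatorname{err}(T)$ is the pooled, or micro-averaged, AUC.

These errors measure the loss in CATCH. Take $M$ independent objects, giving $n=MK$ object–class pairs, called events. Let $Q$ be the number of positive events. For a ranking $\pi$, let $D(\pi)$ count the pairs in which a negative event precedes a positive one. The area under the hit curve is

$$\sum_{r=1}^n(n-r+1)Y_{\pi^{-1}(r)}=\tfrac12Q(2n+1-Q)-D(\pi),$$

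and CATCH is its conditional expectation given the scores. Suppose that $\pi$ lists the events in nonincreasing order of $T$. Counting pairs between and within objects gives, as $M\to\infty$,

$$\operatorname{err}^-(T)-O(1/M)\le\frac{\mathbb E D(\pi)}{n^2q(1-q)}\le \operatorname{err}^+(T)+O(1/M).$$

If ties between objects are broken by object index, the middle term tends to $\operatorname{err}(T)$. Thus $\operatorname{err}(V)$ is the error of NaiveSort. For HierRank we prove upper bounds on $\operatorname{err}^+$ and lower bounds on $\operatorname{err}^-$, so the main theorems do not depend on how it breaks ties.

## 3. HierRank as a Pooling Procedure

### 3.1. The Pooled Values and their Properties

For a vector $v$ indexed by the nodes of a DAG, let $w=\operatorname{iso}(v)$ be its isotonic regression. This is the Euclidean projection of $v$ onto the cone of vectors $x$ with $x_i\ge x_j$ whenever $i$ is an ancestor of $j$. On $M$ disjoint copies of $\mathcal G$, it is computed object by object. Throughout, $W=\operatorname{iso}(V)$.

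Put $d=v-w$ and $d(B)=\sum_{i\in B}d_i$. If $B$ is closed, then $w+\epsilon\mathbf 1_B$ lies in the cone for $\epsilon>0$, so $d(B)\le0$. If $A=\{i:w_i>t\}$, small negative $\epsilon$ are also allowed, so $d(A)=0$. Since $A\cap B$ and $A\cup B$ are closed, we have, for every such $A$ and every closed $B$,

$$d(A)=0,\qquad d(B)\le 0,\qquad d(A\setminus B)\ge0,\qquad d(B\setminus A)\le0. \tag{3.1}$$

A ranking is **consistent** if each event comes after its ancestors. On a forest, HierRank applied to $v$ returns a consistent ranking that maximizes $C(\pi)=\sum_r(n-r+1)v_{\pi^{-1}(r)}$ (Ye et al., 2022, Section 4.2 and Theorem 4.2). The next proposition is a form of the decomposition of Sidney (1975) in scheduling. We include a proof for completeness.

**Proposition 3.1.** *On any DAG, a consistent ranking that maximizes $C$ lists the events in nonincreasing order of $\operatorname{iso}(v)$.*

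*Proof.* Let $\pi$ be a maximizer and let $A=\{w>t\}$. Let $\pi'$ list $A$ first and its complement second, each in the order of $\pi$. Then $\pi'$ is consistent, and

$$C(\pi')-C(\pi)=\sum(w_i-w_j)+\sum d_i-\sum d_j.$$

Each sum runs over the pairs in which $j\notin A$ precedes $i\in A$ under $\pi$. Initial segments of $\pi$ are closed. For fixed $j$, the indices $i$ therefore form a set $A\setminus B$ with $B$ closed. For fixed $i$, the indices $j$ form a set $B\setminus A$ with $B$ closed. By (3.1), $C(\pi')-C(\pi)\ge\sum(w_i-w_j)$, which is positive unless there are no such pairs. Since $t$ is arbitrary, the result follows. ∎

On a general DAG, we use the name HierRank for any consistent ranking in nonincreasing order of $\operatorname{iso}(v)$.

**Proposition 3.2.** *For every closed set $B$ and every real $t$,*

$$\sum_{i\in B}(t-w_i)_+\le\sum_{i\in B}(t-v_i)_+,\qquad \sum_{i\notin B}(w_i-t)_+\le\sum_{i\notin B}(v_i-t)_+. \tag{3.2}$$

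*Consequently, for any real random vector $V$ and every $t$,*

$$\mathbb E(t-W^1)_+\le \mathbb E(t-V^1)_+,\qquad \mathbb E(W^0-t)_+\le \mathbb E(V^0-t)_+. \tag{3.3}$$

*Proof.* With $A=\{w>t\}$, the two left sides of (3.2) are $\sum_{B\setminus A}(t-w_i)$ and $\sum_{A\setminus B}(w_i-t)$. By (3.1), replacing $w$ with $v$ does not decrease either sum. This gives (3.2). For (3.3), take $B=\{k:Y_k=1\}$ and take expectations. ∎

In the tree model, the pooled values never overstate the precision of a cutoff.

**Proposition 3.3.** *In the tree model, $\mathbb E[Y_Jf(W_J)]\ge \mathbb E[W_Jf(W_J)]$ for every bounded nondecreasing $f$. In particular, $\operatorname{err}(W)\le1/2$.*

*Proof.* Fix a class $k$ whose label is not constant, and let $g_y(v)=\mathbb E[f(W_k)\mid Y_k=y,V_k=v]$. The map $\operatorname{iso}$ is coordinatewise nondecreasing, by the min–max formula for isotonic regression (Robertson et al., 1988). By calibration, $V_j$ is stochastically larger given $Y_j=1$ than given $Y_j=0$. Hence, with $V_k$ held at $v$, the conditional mean of $f(W_k)$ given $Y$ is a nondecreasing function of $\zeta$. So is $Y_k$.

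Nondecreasing functions of independent variables are nonnegatively correlated (Harris, 1960). Thus $g_1\ge g_0$, and

$$\mathbb E[(Y_k-V_k)f(W_k)]=\mathbb E\big[V_k(1-V_k)\{g_1(V_k)-g_0(V_k)\}\big]\ge0.$$

If $Y_k$ is constant, then $V_k=Y_k$ and the left side is zero. By (3.1), $V-W$ sums to zero on each level set of $W$, so $\sum_kV_kf(W_k)=\sum_kW_kf(W_k)$. This proves the first claim.

Now take $f(t)=\mathbb P(W_J<t)+\frac12\mathbb P(W_J=t)$. Then

$$q\big\{\tfrac q2+(1-q)(1-\operatorname{err}(W))\big\}=\mathbb E[Y_Jf(W_J)]\ge\mathbb E[W_Jf(W_J)]\ge\mathbb EW_J\,\mathbb Ef(W_J)=\tfrac q2,$$

which gives $\operatorname{err}(W)\le 1/2$. ∎

### 3.2. A Toy Example

Even in the tree model, HierRank can multiply the error by an arbitrarily large factor. Take a root with $m^2$ children, all sharing one label that is a fair coin. The children have perfect classifiers, $V_k=Y_k$. The root has an uninformative one, $V_k=1/2$. Add $m$ isolated classes with constant value $1-\delta$, where $\delta=1/(2m^2+3)$. Then $q\to1/2$ as $m\to\infty$, and

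$$K^2q(1-q)\operatorname{err}(V)=\frac18+\frac{m\delta}2+\frac{m^2\delta(1-\delta)}2\longrightarrow\frac38.$$

When the shared label is positive, the root and its children are pooled at $1-1/(2m^2+2)$, just below $1-\delta$. Every negative event in an isolated class now precedes all of them, so

$$K^2q(1-q)\operatorname{err}^-(W)=\frac{m\delta(m^2+1)}2\sim\frac m4.$$

Thus $\operatorname{err}(V)\sim\frac32m^{-4}$, whereas $\operatorname{err}^-(W)\sim m^{-3}$. The hierarchy has only two levels, and the labels are asymptotically balanced.

## 4. The Worst-Case Error of HierRank

### 4.1. Ranking Based on Probabilities

**Theorem 4.1.** *Let $0<L\le1/4$ and $\epsilon>0$.*

*(a) On any DAG, if $V$ is calibrated and $\operatorname{err}(V)\le L$, then*
$$\operatorname{err}^+(W)\le\tfrac32\sqrt L.$$

*(b) There is a calibrated $V$ on a chain with $\operatorname{err}(V)\le L$ and $\operatorname{err}^-(W)\ge\frac32\sqrt L-\epsilon$.*

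*(c) There is a tree model with $\operatorname{err}(V)\le L$ and $\operatorname{err}^-(W)\ge\frac32\sqrt L-3L-\epsilon$.*

By (b), HierRank can be worse than a random ranking once $L>1/9$. By Proposition 3.3, this requires a departure from the tree model. Part (c) shows that for accurate classifiers the tree model gives no protection to first order.

The extremal examples have rare positives. The next theorem describes the role of the prevalence and explains the exponent $3/4$ in the toy example.

**Theorem 4.2.** *Let $0<L\le1/4$ and $0<q<1$. Put $\bar q=\min(q,1-q)$ and*
$$g(q,L)=\min\{L^{1/2},\,L^{3/4}\bar q^{-1/4}\}.$$
*Every calibrated $V$ with prevalence $q$ and $\operatorname{err}(V)\le L$ satisfies $\operatorname{err}^+(W)\le7g(q,L)$. Some tree model with prevalence $q$ and $\operatorname{err}(V)\le L$ satisfies $\operatorname{err}^-(W)\ge g(q,L)/64$.*

The lower bounds are proved in Section 5. The upper bounds use only calibration, (3.3), and the fact that $W\in[0,1]^K$. The **reflection** $(Y,V,W)\mapsto(1-Y,1-V,1-W)$ preserves these three properties and all errors, and it exchanges $q$ with $1-q$.

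The following lemma bounds the fraction of positive events that can be pooled below a given level. Write

$$\rho=\frac q{1-q},\qquad I=\frac{2\operatorname{err}(V)}\rho,\qquad s=1-\mathbb EV^1.$$

**Lemma 4.3.** *For calibrated $V$,*

$$\mathbb EW^0\le\rho s,\qquad s^2\le \frac I3,\qquad (1-s)(1+I)\ge\frac89. \tag{4.1}$$

*Moreover, $b(t)=\mathbb P(W^1\le t)$ satisfies*

$$b(t)^2\le\frac{9t}8\,\{I+b(t)^2\},\qquad t\ge0. \tag{4.2}$$

*Proof.* By calibration, $V^1>0$ almost surely, and on $(0,1]$

$$\mathbb P(V^0\in dv)=\rho\,(1/v-1)\,\mathbb P(V^1\in dv).$$

Hence $\mathbb EV^0=\rho s$, and (3.3) with $t=0$ gives $\mathbb EW^0\le\rho s$. The same identity gives $\operatorname{err}(V)=\frac\rho2\,\mathbb E(1/X-1)$, where $X$ is the larger of two independent copies of $V^1$. Let $F$ and $\xi$ be the distribution function and the left-continuous quantile function of $V^1$. Then

$$I=\int_0^1\frac{F(v)^2}{v^2}\,dv=\int_0^12u\Big(\frac1{\xi(u)}-1\Big)du. \tag{4.3}$$

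Since $s=\int_0^1F$, the Cauchy–Schwarz inequality and the first expression give $s^2\le I/3$. With the second expression, Cauchy–Schwarz gives, for $0<b\le1$,

$$\frac89b^3=\Big(\int_0^b\sqrt{2u}\,du\Big)^2\le\int_0^b\frac{2u}{\xi(u)}\,du\int_0^b\xi(u)\,du\le(I+b^2)\int_0^b\xi(u)\,du. \tag{4.4}$$

Taking $b=1$ completes (4.1).

Now let $b=b(t)>0$ and $c=\xi(b)$. By (3.3),

$$b(c-t)\le\mathbb E(c-W^1)_+\le\mathbb E(c-V^1)_+=bc-\int_0^b\xi(u)\,du.$$

Thus $\int_0^b\xi\le bt$, and (4.4) yields (4.2). ∎

*Proof of Theorem 4.1(a).* We may assume that $L=\operatorname{err}(V)$ and, by reflection, that $\rho\le1$. Put $\lambda=9\rho/8$. Then

$$\lambda\le9/8,\qquad \lambda I=9L/4\le9/16.$$

With $x=9t/8$, inequality (4.2) gives $b(t)^2\le(1+I)x$. Substituting this into the right side of (4.2) gives

$$b(t)\le\sqrt{x\{I+(1+I)x\}}.$$

The right side is increasing in $x$. It is also concave, being the geometric mean of two nonnegative affine functions. Since $W^0$ and $W^1$ are independent, Jensen's inequality and (4.1) give

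$$\operatorname{err}^+(W)^2=\{\mathbb E\,b(W^0)\}^2\le\lambda s\{I+(1+I)\lambda s\}.$$

This is at most $\lambda I=9L/4$ provided that

$$(1+I)\lambda s^2\le I(1-s). \tag{4.5}$$

We check (4.5) in two cases.

- If $I\le1/2$, the left side is at most $\frac32\cdot\frac98\cdot\frac I3=\frac9{16}I$. Also $s\le1/\sqrt6<7/16$, so the right side is at least $\frac9{16}I$.
- If $I>1/2$, then (4.1) gives $s\le\frac{1+9I}{9(1+I)}\le\frac{11I}{9(1+I)}$. Using $\lambda\le9/(16I)$ and then (4.1) again,
$$(1+I)\lambda s^2\le\frac{121}{144}\cdot\frac I{1+I}\le\frac89\cdot\frac I{1+I}\le I(1-s).\qquad∎$$

*Proof of the upper bound in Theorem 4.2.* Again take $L=\operatorname{err}(V)$. For $t\le1/2$, (4.2) gives $b(t)^2\le\frac{18}7It$. By Jensen's inequality and (4.1),

$$\mathbb P(W^1\le W^0\le\tfrac12)\le\big(\tfrac{18}7I\rho s\big)^{1/2}\le2.1\,L^{3/4}\rho^{-1/4},\qquad \mathbb P(W^1\le\tfrac12)^2\le\frac{18L}{7\rho}.$$

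Reflection gives the same bounds for $\mathbb P(\frac12\le W^1\le W^0)$ and $\mathbb P(W^0\ge\frac12)^2$, with $1/\rho$ in place of $\rho$. The only other way to have $W^1\le W^0$ is $W^1<\frac12<W^0$. By independence,

$$\operatorname{err}^+(W)\le2.1\,L^{3/4}(\rho^{-1/4}+\rho^{1/4})+\tfrac{18}7L\le7L^{3/4}\bar q^{-1/4}.$$

Combine this with Theorem 4.1(a). ∎

### 4.2. Ranking Based on Log-Odds

NaiveSort is unchanged by a strictly increasing transformation of its input. HierRank is not, because it takes averages. A change of scale removes the square root.

**Theorem 4.4.** *Let $V\in(0,1)^K$ be calibrated, and let $\Lambda_k=\log\{V_k/(1-V_k)\}$. On any DAG,*
$$\operatorname{err}^+(\operatorname{iso}(\Lambda))\le e\cdot\operatorname{err}(V).$$

*Proof.* Write $Z=\operatorname{iso}(\Lambda)$, $L=\operatorname{err}(V)$, $G_0(u)=\mathbb P(\Lambda^0>u)$ and $G_1(u)=\mathbb P(\Lambda^1\le u)$. Calibration gives $\mathbb P(\Lambda^1\in du)=\rho^{-1}e^u\,\mathbb P(\Lambda^0\in du)$. Hence $2\rho L$ is the mean of $e^{\min}$ over two independent copies of $\Lambda^0$. Likewise, $2L/\rho$ is the mean of $e^{-\max}$ over two independent copies of $\Lambda^1$. Equivalently,

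$$\int_{\mathbb R} G_0(u)^2e^u\,du=2\rho L,\qquad\int_{\mathbb R} G_1(u)^2e^{-u}\,du=2L/\rho.$$

We use $\mathbb I(x\ge0)\le(x+2)_+/2$ and then apply (3.3) to each of the two independent variables in turn:

$$\operatorname{err}^+(Z)\le\tfrac12\mathbb E(Z^0-Z^1+2)_+\le\tfrac12\mathbb E(\Lambda^0-\Lambda^1+2)_+=\tfrac12\int_{\mathbb R} G_0(u)G_1(u+2)\,du.$$

By Cauchy–Schwarz, the last expression is at most $\frac12(2\rho L)^{1/2}(2e^2L/\rho)^{1/2}=eL$. ∎

Both bounds also apply to ordinary ensembles.

**Corollary 4.5.** *Suppose that $K$ calibrated forecasts of one binary outcome each have AUC at least $1-L$, where $0<L\le1/4$. Then their average has AUC at least $1-\frac32\sqrt L$, and no larger bound holds for all $K$. If the forecasts lie in $(0,1)$, the average of their log-odds has AUC at least $1-eL$.*

*Proof.* Regard the forecasts as $K$ classes with a common label. The first integral in (4.3) is convex in $F$, so the pooled error is at most $L$. By Jensen's inequality, replacing every coordinate by the average satisfies (3.3), on either scale. The proofs of Theorems 4.1(a) and 4.4 therefore apply. Sharpness is shown in Section 5.2. ∎

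### 4.3. Ranking Based on Ranks

Let $v_1,\dots,v_n$ be arbitrary values of the $n$ events, for example estimated mLPRs. Let $R_i$ be the mid-rank of $v_i$ among them, so that large values have large $R_i$. Let $D(v)$ count the pairs in which a negative event has a larger value than a positive event, with ties counted as one half.

**Theorem 4.6.** *(a) On any DAG, for any values $v$ and any labels that respect the hierarchy, the ranking $\pi$ produced by HierRank applied to $R$ satisfies*
$$D(\pi)\le2D(v).$$

*(b) Let $0<L<1/2$ and $\epsilon>0$. There is a calibrated $V$ on a chain with $\operatorname{err}(V)=L$ and $\operatorname{err}^-(W)\ge2L-\epsilon$, such that HierRank applied to $\psi(V)$ sorts by $W$ for every strictly increasing $\psi$. The function $\psi$ may depend on the data.*

Taking expectations in (a) shows that the limiting error is at most $2\operatorname{err}(V)$. By (b), no scale has a better guarantee.

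*Proof of (a).* Let $N$ be the set of negative events, and put

$$\Delta(x)=\sum_{i\in N}x_i-\tfrac12|N|(|N|+1).$$

The Mann–Whitney identity states that $\Delta(R)=D(v)$. Let $z=\operatorname{iso}(R)$. The positive events form a closed set, so (3.1) gives $\sum_i z_i=\sum_i R_i$ and $\Delta(z)\le\Delta(R)$. It remains to prove that $\Delta(z)\ge D(\pi)/2$. This is the real-valued form of the inequality of Balcan et al. (2008).

Number the events from last to first under $\pi$, so that $z_1\le\dots\le z_n$. Apply (3.2) with $B$ the set of all events, and then Jensen's inequality within groups of tied ranks. For $1\le r\le n$ this gives

$$\sum_{i\le r}(r-z_i)\le\sum_i(r-z_i)_+\le\sum_i(r-R_i)_+\le\sum_i(r-i)_+=\tfrac12r(r-1).$$

Hence $z$ lies in the bounded polytope defined by $\sum_ix_i=n(n+1)/2$ and

$$x_r\le x_{r+1},\qquad\sum_{i\le r}x_i\ge\tfrac12r(r+1),\qquad r=1,\dots,n-1.$$

If the second constraint is tight at $r$, then $x_r\le r$ and $x_{r+1}\ge r+1$, so the first is not. A vertex has at least $n-1$ tight inequalities, and therefore exactly one for each $r$. Thus a vertex $x$ is obtained by cutting $(1,\dots,n)$ into consecutive blocks and averaging within each block.

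Such an $x$ is its own vector of mid-ranks, so $\Delta(x)=D(x)$. Each pair counted by $D(\pi)$ contributes at least $1/2$ to $D(x)$. The affine function $\Delta$ is therefore at least $D(\pi)/2$ at every vertex, and hence at $z$. ∎

Table 1 compares the three guarantees.

**Table 1.** Guaranteed AUC after HierRank for calibrated inputs, rounded to three decimals. The columns for probabilities and ranks are sharp.

| AUC of NaiveSort | Probabilities | Log-odds | Ranks |
|---|---|---|---|
| 0.99 | 0.850 | 0.973 | 0.980 |
| 0.96 | 0.700 | 0.891 | 0.920 |
| 8/9 | 0.500 | 0.698 | 0.778 |
| 0.75 | 0.250 | 0.320 | 0.500 |

## 5. Extremal Examples

### 5.1. Setup

All of the constructions use the fact that a long chain pools independent values at their mean.

**Lemma 5.1.** *If $V_1,\dots,V_K\in[0,1]$ are i.i.d. with mean $\mu$ and $\mathcal G$ is a chain, then $\mathbb E|W_J-\mu|\le3/\sqrt K$.*

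*Proof.* The set $A=\{W>\mu\}$ is an initial segment of the chain. By (3.1),

$$\sum_k|W_k-\mu|=\sum_{k\in A}(V_k-\mu)-\sum_{k\notin A}(V_k-\mu)\le3\max_j\Big|\sum_{k\le j}(V_k-\mu)\Big|.$$

By Doob's $L^2$ inequality, the maximum has mean at most $\sqrt K$. ∎

For a law $\nu$ on $[0,1]$ with mean $p\in(0,1)$, put

$$\nu_1(dv)=\frac{v\,\nu(dv)}p,\qquad\nu_0(dv)=\frac{(1-v)\,\nu(dv)}{1-p},$$

and let $\mu_y(\nu)$ be the mean of $\nu_y$. A **$\nu$-chain** is a chain whose classes share one Bernoulli$(p)$ label, with values drawn i.i.d. from $\nu_y$ when that label is $y$. It is calibrated and follows the tree model. By Lemma 5.1, a long $\nu$-chain pools its negative events near $\mu_0(\nu)$ and its positive events near $\mu_1(\nu)$. Different components of a forest are always taken to be independent.

### 5.2. Proof of Theorem 4.1(b) and (c)

Fix $\alpha\in(0,1)$ and $\gamma>0$, and let $h>0$ be small. Let $U$ be the uniform law on $[0,h]$. Then $U_1$ has density $2v/h^2$ and $\mu_1(U)=2h/3$. Let $H$ put mass $\gamma\sqrt h$ at $\sqrt h$ and the rest at $0$, so that its mean is $\gamma h$.

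In both constructions, $V_J$ has law $\nu=\alpha U+(1-\alpha)H$. The prevalence is $q=h\{\alpha/2+(1-\alpha)\gamma\}$. The law of $V^1$ is $\beta U_1+(1-\beta)\delta_{\sqrt h}$, where

$$\beta=\frac{\alpha/2}{\alpha/2+(1-\alpha)\gamma}.$$

As $h\to0$, the law of $V^0$ is within $o(1)$ of $\alpha U+(1-\alpha)\delta_0$ in total variation. A draw from $U$ exceeds an independent draw from $U_1$ with probability $1/3$. Therefore $\operatorname{err}(V)$, which does not depend on $K$, satisfies

$$\operatorname{err}(V)\longrightarrow\alpha\beta/3\qquad(h\to0). \tag{5.1}$$

*Part (b).* Take one chain with a common Bernoulli$(q)$ label. If the label is $0$, draw the values i.i.d. from $\nu_0$. If it is $1$, then with probability $\beta$ draw them i.i.d. from $U_1$, and otherwise set them all to $\sqrt h$. Each $V_k$ has conditional laws $\nu_0$ and $\nu_1$, so $V$ is calibrated.

Choose $\alpha<2\sqrt L$, and choose $\gamma$ so that $q/h>2/3$. Then $\beta<3\alpha/4$, so (5.1) gives $\operatorname{err}(V)<L$ for small $h$. For small $h$ we also have

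$$\mu_0(\nu)\ge q(1-\sqrt h)>2h/3.$$

Fix such an $h$ and let $K\to\infty$. By Lemma 5.1, the negative events are pooled near $\mu_0(\nu)$, while a fraction $\beta$ of the positive events is pooled near $2h/3$. Hence $\liminf_K\operatorname{err}^-(W)\ge\beta$. Taking $q/h$ close to $2/3$ and $\alpha$ close to $2\sqrt L$ makes $\beta$ arbitrarily close to $\frac32\sqrt L$. This proves (b).

In this example all pairs $(Y_k,V_k)$ have the same law, and the average of the $V_k$ has the same conditional limits as $W_J$. This proves the sharpness in Corollary 4.5.

*Part (c).* Take $\alpha$ rational and $\gamma>2/3$. Let the forest consist of a $U$-chain of length $\alpha K$ and an $H$-chain of length $(1-\alpha)K$. For small $h$,

$$\mu_0(H)\ge\gamma h(1-\sqrt h)>2h/3=\mu_1(U).$$

As $K\to\infty$, the negative events of the $H$-chain therefore precede the positive events of the $U$-chain, apart from a vanishing fraction. Thus $\liminf_K\operatorname{err}^-(W)\ge(1-\alpha)\beta-o(1)$ as $h\to0$.

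As $\gamma\downarrow2/3$, $\beta$ increases to $3\alpha/(4-\alpha)$. Let $\alpha$ increase to the solution $a\in(0,1)$ of $a^2/(4-a)=L$, and note that $a\le2\sqrt L$. For each such choice, (5.1) gives $\operatorname{err}(V)<L$ when $h$ is small. The lower bound $(1-\alpha)\beta$ approaches

$$\frac{3a(1-a)}{4-a}=\frac{3\sqrt L\,(1-a)}{\sqrt{4-a}}\ge\frac32\sqrt L\,(1-2\sqrt L)=\frac32\sqrt L-3L.\qquad∎$$

### 5.3. Proof of the Lower Bound in Theorem 4.2

Suppose first that $q\le1/2$, and put

$$t=\tfrac14\min\{q,\sqrt{qL}\},\qquad\theta=\tfrac15\sqrt{qL/t}.$$

Then $t<1/8$. Also $qL/t=4\max\{L,\sqrt{qL}\}\le\sqrt2$, so $\theta<1/4$. For $K$ divisible by four, form three groups of classes.

- The first $K/4$ classes form a $\nu$-chain, where $\nu$ has mass $6t$ at $1/2$ and the rest at $0$.
- The next $\lfloor\theta K\rfloor$ classes are isolated, with prevalence $t$ and constant value $t$.
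- The remaining classes are isolated, with $V_k=Y_k$ and a common prevalence chosen to make the overall prevalence $q$.

The last choice is possible because the first two groups contribute at most $t\le q$ to the prevalence, and the third contains at least half of the classes.

Negative events with value $1/2$ have mass $3t/4$, and positive events with value at most $1/2$ have mass at most $t$. The only other errors of NaiveSort are ties at $t$. Thus

$$q(1-q)\operatorname{err}(V)\le\frac{3t^2}4+\frac{\theta^2t}2\le\Big(\frac3{64}+\frac1{50}\Big)qL,$$

and $\operatorname{err}(V)\le L$.

The negative events of the chain have mass $(1-3t)/4>5/32$. They are pooled near $\mu_0(\nu)=3t/(2-6t)$, which exceeds $t$. They therefore precede the positive events of the second group, whose mass tends to $\theta t$. Hence

$$\liminf_{K\to\infty}\operatorname{err}^-(W)>\frac5{32}\cdot\frac{\theta t}q=\frac1{32}\sqrt{\frac{Lt}q}=\frac{g(q,L)}{64}.$$

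For $q>1/2$, reflect the example for $1-q$ and reverse the chain. The labels on the chain are equal, so the result is again a tree model. ∎

### 5.4. Proof of Theorem 4.6(b)

Let $0<\eta<\min(2L,\epsilon)$, $p_0=2L-\eta$ and $p_1=1-\eta$. We use only the two values

$$v_+=\frac{p_1}{p_0+p_1}>v_-=\frac{1-p_1}{2-p_0-p_1}.$$

Take a chain whose common label is a fair coin. If the label is $1$, each value independently equals $v_+$ with probability $p_1$. If it is $0$, all values equal $v_+$ with probability $p_0$, and otherwise all equal $v_-$. Then $V$ is calibrated, and $\operatorname{err}(V)=(1+p_0-p_1)/2=L$.

By Lemma 5.1, as $K\to\infty$ the positive events are pooled near a point strictly below $v_+$. A fraction $p_0$ of the negative events stays at $v_+$. Hence $\operatorname{err}^-(W)\ge2L-\epsilon$ for large $K$.

On two values, every strictly increasing $\psi$ agrees with an affine map of positive slope. Such maps commute with $\operatorname{iso}$, so HierRank applied to $\psi(V)$ sorts by $W$. ∎

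## 6. Discussion

Exact calibration does not make HierRank safe. On the probability scale it can turn an error $L$ into $\frac32\sqrt L$. Replacing the inputs by their ranks costs one sort, needs no labels, and guarantees that the number of misordered pairs at most doubles. These are worst-case statements. They are compatible with the gains that Ye et al. observed, and we have not compared the three scales on data.

The loss comes from pooling, since consistency alone can be had at no cost. Whenever an event precedes one of its ancestors, exchange the two. The ancestor's label is at least as large, so no point of the hit curve falls. The process ends because $\sum_i\pi_i\,|anc(i)|$ strictly increases, where $anc(i)$ is the set of ancestors of $i$. This is an analogue of monotone rearrangement (Chernozhukov et al., 2009). However, it never changes the set of positions occupied by an object. On a long $\nu$-chain with nondegenerate $\nu$ it gains nothing, whereas HierRank's error tends to zero. Theorem 4.6 shows that a factor of two is the exact worst-case price of pooling on the best scale.

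Some cases remain open. We have not determined the worst case on the probability scale for $L>1/4$, where it is already at least $3/4$. In the tree model we know it only up to $3L$. The best constant for log-odds lies between $2$ and $e$. Finally, the example in Section 5.4 has conditionally dependent scores, so a factor smaller than two may be possible within the tree model.
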